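# Mode Collapse and an Arrhenius Law for Kernel-Approximate Fisher-Rao Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher-Rao gradient flow reaches a Gibbs measure at a speed that does not depend on energy barriers. We study whether this remains true when its growth field is learned by kernel ridge regression, with ridge parameter $\lambda$ at temperature $\varepsilon$.

For the uniform initial distribution there is a threshold at $\lambda\approx\varepsilon^2$. If $\lambda\ll\varepsilon^2$, the learned flow follows the exact flow for all time, in every dimension. If $\lambda$ is small but at least $16\varepsilon^2\log^4(1/\varepsilon)$, the learned flow loses a mode for an exponentially long time. We prove this for the Sobolev kernel of order three on the circle and every potential in its RKHS with exactly two global minimizers, nondegenerate and of unequal curvature.

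For every continuous kernel and in every dimension, we also determine the exact Arrhenius exponent of the worst-case relaxation time. It vanishes for all potentials if and only if the RKHS has the unique continuation property. For rough Matérn kernels it attains the exponent of the Langevin diffusion.

## 1 Introduction

Many sampling and optimization methods are gradient flows of the free energy

$$F_\varepsilon(\mu)=\int V\,\mathrm d\mu+\varepsilon\int\mu\log\mu\,\mathrm dx,\qquad \mu\in\mathcal P(\mathbb T^d).$$

For $\varepsilon>0$ its minimizer is $\pi_\varepsilon\propto e^{-V/\varepsilon}$. The dissipation geometry decides how long it takes to get there.

**Sampling multimodal targets.** The Wasserstein geometry gives the Langevin diffusion, whose relaxation time is $e^{(\Gamma_W+o(1))/\varepsilon}$ for an energy barrier $\Gamma_W$ (Holley et al., 1989). The Fisher-Rao geometry gives

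$$\dot\rho=-\rho\,\big(\xi-\rho(\xi)\big),\qquad \xi=V+\varepsilon\log\rho. \tag{1.1}$$

This flow relaxes in time $O(\varepsilon^{-1}\log(1/\varepsilon))$ whatever the barriers are (Lu et al., 2019, 2023; Domingo-Enrich and Pooladian, 2023). That property is a main reason for its use.

**Learned growth fields.** Zhu and Mielke (2024) replace the force $\xi$ by its kernel ridge regression estimate. On probability measures, with an unpenalized intercept, their flow is

$$\dot\mu=-\mu\,\big(r-\mu(r)\big),\qquad r=\operatorname*{argmin}_{f\in\mathcal H}\Big\{\operatorname{Var}_\mu(f-\xi)+\lambda\|f\|^2\Big\},\qquad \xi=V+\varepsilon\log\mu. \tag{1.2}$$

It is also the damped natural gradient flow for variational inference in a kernel exponential family. Working on nonnegative measures, Zhu and Mielke identify the gradient structure and prove an evolutionary $\Gamma$-liminf estimate as $\lambda\to0$. That result concerns a fixed energy and a bounded time interval. Their discussion of long-time decay is formal.

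We ask whether the learned flow is still insensitive to barriers. We have three answers.

1. From the uniform distribution, it follows (1.1) for all time if $\lambda/\varepsilon^2\to0$ (Theorem 4.1).
2. This condition is sharp up to logarithms. Beyond it, the flow collapses onto the flatter of two wells and stays there for a time $e^{c/\varepsilon}$ (Theorem 4.2). At zero temperature it can converge to a non-global local minimizer (Corollary 4.3).
3. Its worst-case relaxation time obeys an Arrhenius law whose exponent is given by a static variational problem in the RKHS (Theorem 3.2). Unique continuation decides whether this exponent can be positive (Theorem 3.3).

In all these results the force belongs to the RKHS and the regression is solved exactly. The failures are therefore caused by the ridge penalty alone.

**Organization of the paper.** Section 2 sets up the gradient system. Sections 3 and 4 state the main results. Section 5 divides the collapse into stages and derives the results of Section 4 from them. The remaining proofs are in Section 6. Other related works are discussed in the appendix.

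**Notation.** We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mu(f)=\int f\,\mathrm d\mu$, and we identify measures with their densities. Variances and covariances without a subscript refer to the current measure $\mu_t$. The constants $c,C>0$ may change from line to line and never depend on $\varepsilon$ or $\lambda$. We write $A\asymp B$ for $cB\le A\le CB$, and we set

$$h=\sqrt\lambda,\qquad \ell=\log(1/\lambda).$$

## 2 Preliminaries

### 2.1 Reproducing kernel Hilbert space

Let $k$ be a continuous positive definite kernel on $\mathbb T^d$ with RKHS $\mathcal H_k$. Constants play no role in (1.2), so we use the Hilbert space $\mathcal H=(\mathcal H_k+\mathbb R)/\mathbb R$ with the quotient norm $\|\cdot\|$. Its closed balls are compact in $C(\mathbb T^d)/\mathbb R$ by the Arzelà–Ascoli theorem. Define self-adjoint operators on $\mathcal H$ by

$$\langle\mathcal C_\mu f,g\rangle=\operatorname{Cov}_\mu(f,g),\qquad \mathcal S_\mu=(\mathcal C_\mu+\lambda)^{-1}\mathcal C_\mu.$$

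Then $0\le\mathcal S_\mu\le\mathrm{Id}$ and $\mathcal S_\mu\le\mathcal C_\mu/\lambda$.

### 2.2 The kernel-approximate gradient system

Equation (1.2) is the gradient flow of $F_\varepsilon$ for the dissipation potential $\frac12\|\dot\mu/\mu\|^2_{L^2_\mu}+\frac\lambda2\|\dot\mu/\mu\|^2$. Writing $\mu\propto e^{-u}$, it becomes

$$\dot u=r=\mathcal S_\mu\xi,\qquad \xi=V-\varepsilon u. \tag{2.1}$$

We denote the regression residual by $\zeta=\xi-r$.

**Lemma 2.1 (Basic identities).** *Let $V,u_0$ be continuous, $\varepsilon\ge0$, and $\xi_0\in\mathcal H$. Then (2.1) has a unique solution in $u_0+C^1([0,\infty);\mathcal H)$. For every $g\in\mathcal H$,*

$$\operatorname{Cov}(\zeta,g)=\lambda\langle r,g\rangle, \tag{2.2}$$

$$\tfrac{\mathrm d}{\mathrm dt}\mu(g)=-\operatorname{Cov}(\xi,g)+\lambda\langle r,g\rangle. \tag{2.3}$$

*Moreover,*

$$\|r\|,\|\zeta\|\le\|\xi\|\le\|\xi_0\|,\qquad \operatorname{Var}\zeta+\lambda\|r\|^2\le\min\{\lambda\|\xi\|^2,\operatorname{Var}\xi\}, \tag{2.4}$$

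$$\tfrac{\mathrm d}{\mathrm dt}F_\varepsilon=-\operatorname{Cov}(\xi,r)\le-\lambda\|r\|^2,\qquad \tfrac\lambda2\tfrac{\mathrm d}{\mathrm dt}\|\xi\|^2=-\varepsilon\big(\operatorname{Var}\zeta+\lambda\|r\|^2\big). \tag{2.5}$$

*If $u_0=0$, then $u_t$ depends continuously on $V\in\mathcal H$.*

**Proof.** Equation (2.1) is an ODE in $\mathcal H$ with a locally Lipschitz right-hand side. The bounds on $\mathcal S_\mu$ and the equation $\dot\xi=-\varepsilon\mathcal S_\mu\xi$ give the first part of (2.4), and hence global existence. Identity (2.2) is the optimality condition of the regression. It implies (2.3) and (2.5). Comparing $r$ with $f=\xi$ and $f=0$ gives the second part of (2.4). ∎

From now on, $V\in C^2$, $\min V=0$, and $\nabla^2V$ is positive definite at each global minimizer $x_i$. In particular, each neighborhood of each $x_i$ has $\pi_\varepsilon$-mass bounded below as $\varepsilon\to0$.

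## 3 Metastability of kernel-approximate Fisher-Rao gradient flows

Consider initial data $\mu_0\propto e^{-(V+f)/\varepsilon}$ with $\|f\|\le R$, so that $\xi_0=-f$. The uniform distribution is included when $V\in\mathcal H$ and $\|V\|\le R$. Define the relaxation time

$$T_\varepsilon(R)=\sup_{\|f\|\le R}\ \inf\{t\ge0:\mathrm{KL}(\mu_t|\pi_\varepsilon)\le\varepsilon\}.$$

**Definition 3.1 (Traps and the kernel barrier).** Let $f\in\mathcal H$, $\delta>0$, and $U=V+f$. We call $f$ a *trap of depth $\delta$* if $f$ is constant on $\{U<\min U+\delta\}$ and this set omits a global minimizer of $V$. The *kernel barrier* $\Gamma(R)$ is the supremum of the depths of traps with $\|f\|\le R$. It is zero if there are none.

**Theorem 3.2 (Arrhenius law).** *Suppose that $\varepsilon\log(1/\lambda)\to\Lambda\in[0,\infty)$ as $\varepsilon\to0$. Then*

$$\lim_{\varepsilon\to0}\varepsilon\log\big(1+T_\varepsilon(R)\big)=\big(\Gamma(R)-\Lambda\big)_+.$$

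Thus a ridge parameter that is only polynomially small in $\varepsilon$ does not lower the exponent.

To compare with the Wasserstein geometry, let $\mathsf H(x,y)$ be the infimum, over paths from $x$ to $y$, of the maximum of $V$ along the path. Set

$$\Gamma_W=\max_{i,\,x}\ \big\{\mathsf H(x,x_i)-V(x)\big\}.$$

For smooth $V$, the spectral gap of $\varepsilon\Delta-\nabla V\cdot\nabla$ is $e^{-(\Gamma_W+o(1))/\varepsilon}$ (Holley et al., 1989).

**Theorem 3.3 (Classification of kernels).**

1. *Always $\Gamma(R)\le\Gamma_W$.*
2. *$\Gamma(R)=0$ for all $V$ and $R$ if and only if no nonconstant function in $\mathcal H$ is constant on a nonempty open set.*
3. *Suppose that every ball supports a nonnegative function in $\mathcal H$ that is positive at its center. Then $\Gamma(R)\to\Gamma_W$ as $R\to\infty$.*
4. *If $\mathcal H=H^s(\mathbb T^d)/\mathbb R$ with $d/2<s<d/2+2$ and $V$ is a smooth Morse function, then $\Gamma(R)=\Gamma_W$ for all large $R$.*
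5. *For the periodic Gaussian kernel, $\lambda\le1$, and small $\varepsilon$, we have $T_\varepsilon(R)\le\exp(C\log^2(1/\varepsilon))$.*

Part 4 covers the periodic Laplace and Matérn-3/2 kernels. For these, the learned Fisher-Rao flow has exactly the worst-case exponent of the Langevin diffusion. For kernels with Fourier coefficients $e^{-|n|^\beta}$, the barrier vanishes when $\beta\ge1$, because the RKHS consists of analytic functions. When $\beta<1$, the RKHS contains Gevrey bump functions and part 3 applies.

## 4 Mode collapse from the uniform distribution

A trap starts with exponentially little mass in one mode, so one might hope that a spread-out initial distribution avoids it. In this section and the next, $V\in\mathcal H$ and $\mu_0$ is uniform. The exact flow (1.1) is then

$$\rho_t\propto e^{-b(t)V},\qquad b(t)=(1-e^{-\varepsilon t})/\varepsilon,$$

with $b(t)=t$ if $\varepsilon=0$.

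**Theorem 4.1 (Below the threshold).** *Suppose that $\mathcal H$ embeds continuously in $C^{2,\beta}(\mathbb T^d)/\mathbb R$ for some $\beta\in(0,1)$. Then, as $\varepsilon,\lambda\downarrow0$,*

$$\sup_{t\ge0}\|\mu_t-\rho_t\|_{L^1}\le C\frac{\sqrt\lambda}{\varepsilon}+o(1).$$

For the converse we use the periodic Sobolev kernel of order three (Wahba, 1990):

$$k(x,y)=\sum_{n\ne0}\frac{e^{2\pi in(x-y)}}{(2\pi n)^6},\qquad \|f\|^2=\int_{\mathbb T}|f'''|^2. \tag{4.1}$$

It satisfies the hypothesis of Theorem 4.1 with $\beta=1/2$.

**Theorem 4.2 (Above the threshold).** *Let $k$ be the kernel (4.1). Let $V\in H^3(\mathbb T)$ have exactly two global minimizers $x_1,x_2$, with $0<V''(x_1)<V''(x_2)$. For every neighborhood $O$ of $x_1$ there are $\lambda_0,c,C>0$ such that, whenever*

$$0<\lambda\le\lambda_0\qquad\text{and}\qquad 0\le\varepsilon\le\frac{\sqrt\lambda}{\log^2(1/\lambda)}, \tag{4.2}$$

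*we have*

$$\mu_t(\mathbb T\setminus O)\le e^{-c/\sqrt\lambda}\qquad\text{for}\quad \frac{C\log^2(1/\lambda)}{\sqrt\lambda}\le t\le e^{c/\varepsilon}.$$

*For $\varepsilon=0$ there is no upper limit on $t$.*

For small $\varepsilon>0$, condition (4.2) holds whenever $16\varepsilon^2\log^4(1/\varepsilon)\le\lambda\le\lambda_0$. The target mass of the lost mode tends to $\big(1+\sqrt{V''(x_2)/V''(x_1)}\big)^{-1}$, which can be arbitrarily close to $1/2$.

**Corollary 4.3 (Convergence to the wrong minimizer).** *Let $k$ and $V$ be as in Theorem 4.2 and let $\varepsilon=0$. For every small $\lambda>0$ there is a neighborhood of $V$ in $\mathcal H$ with the following property. For each $\tilde V$ in it, the flow started from the uniform distribution converges to the Dirac mass at the local minimizer of $\tilde V$ near $x_1$. For a nonempty open set of such $\tilde V$, this minimizer is not global.*

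Here the energy is linear in $\mu$, and the exact flow always concentrates on the global minimizers.

**Remark 4.4 (Mechanism).** In a well of mass $m$ and variance $1/a$, the regression loss gives the curvature of the force a weight of order $m/a^2$. The penalty therefore becomes relevant at $a\approx\lambda^{-1/2}$, whereas equilibrium requires $a\approx1/\varepsilon$.

Once the penalty is relevant, the sharper well is fitted less accurately. It keeps a higher mean energy and loses mass, which makes its fit worse still. Eventually the regression ignores that well, and extrapolation from the other well drives its mass to $e^{-c/\varepsilon}$.

## 5 Analysis

### 5.1 Following the exact flow

For $b\ge1$, define the seminorm

$$|f|_b=\max_{i,j}|f(x_i)-f(x_j)|+\max_i\big(b^{-1/2}|\nabla f(x_i)|+b^{-1}|\nabla^2f(x_i)|\big).$$

Let $\mathcal E=F_\varepsilon(\mu_t)-\inf F_\varepsilon$. By (2.4) and (2.5),

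$$\dot{\mathcal E}=-\operatorname{Cov}(\xi,\xi-\zeta)\le-\tfrac12\operatorname{Var}\xi+Ch^2. \tag{5.1}$$

**Proposition 5.1 (Tracking).** *Under the hypothesis of Theorem 4.1, there are $\tau_0,C>0$ such that the following holds as $(\varepsilon,h)\to0$, with $\varepsilon=0$ allowed. Uniformly over times with $b=b(t)\le\tau_0/h$,*

$$\|\mu_t-\rho_t\|_{L^1}\le Chb+o(1).$$

*If also $b\ge1$, then*

$$|bV-u_t|_b\le Chb+o(1),\qquad \mathcal E+\mu_t(V)\le C/b.$$

Theorem 4.1 follows because $b\le1/\varepsilon$. The case $h/\varepsilon>\tau_0$ is covered by increasing $C$.

### 5.2 Competition between two wells

We now work in the setting of Theorem 4.2. After translating and rescaling $V$, $\varepsilon$, and time, we may assume

$$x_1=0,\qquad V''(0)=1,\qquad V''(x_2)=M>1,\qquad \varepsilon\le Ch/\ell^2.$$

Limits refer to $h\to0$. We often use $|f''|\le\|f\|$ and $|f''(x)-f''(y)|\le\|f\|\,|x-y|^{1/2}$.

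Let $Pf$ be the function that is a quintic polynomial on each of the two arcs between $x_1$ and $x_2$ and matches $f,f',f''$ at both points. Integration by parts shows that $P$ is an orthogonal projection in $\mathcal H$. On an arc of length $L$, with $x$ the distance from $x_1$ along it, set

$$p_1=\frac{x^2(L-x)^3}{2L^3},\qquad p_2=\frac{x^3(L-x)^2}{2L^3}.$$

These functions are positive away from $x_1,x_2$. Their values and slopes vanish at both points, and $p_i''(x_j)=\delta_{ij}$. Direct integration gives

$$\big(\langle p_i,p_j\rangle\big)=\kappa\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad \kappa=\frac3L+\frac3{1-L}. \tag{5.2}$$

**Proposition 5.2 (Reduced system).** *Every sequence of parameters has a subsequence along which, locally uniformly in $\tau\in(0,\infty)$,*

$$hu_{\tau/h}\to\alpha_1p_1+\alpha_2p_2\ \text{ in }\mathcal H,\qquad \mu_{\tau/h}\rightharpoonup m_1\delta_{x_1}+m_2\delta_{x_2},$$

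*and the local minimizer of $u_{\tau/h}$ near $x_i$ is $x_i+o(\sqrt h)$. The functions $\alpha_i,m_i$ are positive. With $q_i=m_i/(2\kappa\alpha_i^2)$ and $\theta=m_2/m_1$, they satisfy*

$$(3+q_1)\alpha_1'-\alpha_2'=q_1,\qquad (3+q_2)\alpha_2'-\alpha_1'=Mq_2,\qquad (\log\theta)'=\frac1{2\alpha_1}-\frac M{2\alpha_2}. \tag{5.3}$$

*As $\tau\downarrow0$, we have $(\alpha_1/\tau,\alpha_2/\tau,\theta)\to(1,M,M^{-1/2})$.*

**Lemma 5.3 (The flatter well wins).** *For every such solution, as $\tau\to\infty$,*

$$\alpha_1\asymp\tau^{1/3},\qquad \theta\le Ce^{-c\alpha_1^2},\qquad \alpha_2/\alpha_1\to1/3.$$

### 5.3 Loss of the second well and trapping

The one-well profile is $\psi(x)=\frac12x^2(1-x)^2$ on $[0,1]$. Integration by parts gives

$$\langle f,\psi\rangle=12f''(0),\qquad \|\psi\|^2=12.$$

If $\|\phi-\psi\|$ is small, then $\phi''\ge1/2$ on a fixed interval around $0$. Moreover, $\phi$ has a unique global minimizer $z$, and

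$$|z|\le2|\phi'(0)|,\qquad \phi(x)-\phi(z)\ge c|x-z|^2\quad\text{on }\mathbb T. \tag{5.4}$$

Put $a=u''(0)$, so that $a\psi$ is the orthogonal projection of $u$ onto the span of $\psi$.

**Proposition 5.4 (Loss of the second well).** *There is a time $t_*\le C\ell^2/h$ at which*

$$\|u-a\psi\|=o(a),\qquad u'(0)^2=o(a),\qquad ha\to\infty,\qquad \varepsilon a\to0.$$

**Proposition 5.5 (Invariant cone).** *Fix $B$. For every small $\eta>0$ there is $\omega$ with the following property. Let $h\le1$, and consider the flow from $u_0=0$ for any potential $\tilde V$ with $\|\tilde V\|\le B$, $\tilde V'(0)=0$, and $\tilde V''(0)=1$. Suppose that at some time*

$$\|u-a\psi\|<\eta a,\qquad u'(0)^2<a,\qquad ha>\omega,\qquad \varepsilon a<1-\eta. \tag{5.5}$$

*From that time on, and as long as $\varepsilon a\le1-\eta$,*

$$\|u-a\psi\|\le2\eta a,\qquad u'(0)^2\le a,\qquad \dot a\ge\frac{\eta}{48\lambda a^2}.$$

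**Proof of Theorem 4.2.** Fix a small $\eta$. By Proposition 5.4, condition (5.5) holds at $t_*$ for small $\lambda$. Proposition 5.5 and (5.4) give

$$\mu(\mathbb T\setminus O)\le Ce^{-ca}\le e^{-c/h}$$

until $\varepsilon a=1-\eta$. This finishes the case $\varepsilon=0$.

If $\varepsilon>0$, the equality $\varepsilon a=1-\eta$ is reached in finite time. At that time $\phi=\varepsilon u$ satisfies $\|\phi-\psi\|\le6\eta$, and $F_\varepsilon(\mu)=O(\varepsilon\log(1/\varepsilon))$.

Choose $W\in\mathcal H$ with $W=V$ near $0$ and $\|W-\psi\|\le\eta$. To construct it, note that $f=V-\psi$ has $f(0)=f'(0)=f''(0)=0$. Cutting $f$ off at scale $s$ gives a function of norm at most $C\|f'''\|_{L^2(-s,s)}$, which tends to zero with $s$. Shrink $O$ so that $W=V$ on $O$.

At the time just reached, $\|\phi-W\|\le7\eta$. As long as $\|\phi-W\|\le8\eta$, estimate (5.4) holds with $z=O(\eta)$. Since $F_\varepsilon$ decreases and $\mu(V)\le F_\varepsilon(\mu)=o(1)$, we in fact have $z=o(1)$. Hence $\mu(\mathbb T\setminus O)\le e^{-c/\varepsilon}$. Completing the square,

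$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\phi-W\|^2=\varepsilon\langle\mathcal S_\mu(V-\phi),\phi-W\rangle\le\frac{\varepsilon}{4\lambda}\operatorname{Var}(V-W)\le\frac{C\varepsilon}\lambda e^{-c/\varepsilon}.$$

Since $\lambda\ge\varepsilon^2$, the bound $8\eta$ persists for a time $e^{c'/\varepsilon}$. ∎

**Proof of Corollary 4.3.** Translate and scale $\tilde V$ so that its local minimizer near $0$ is at $0$ and has curvature $1$. The normalized potential tends to $V$ in $\mathcal H$ as $\tilde V\to V$. For fixed small $\lambda$, the strict inequalities (5.5) at $t_*$ persist by continuous dependence. Proposition 5.5 then gives $a\to\infty$ and $\mu_t\rightharpoonup\delta_0$. Slightly lowering $V$ near $x_2$ produces the stated open set. ∎

## 6 Further proofs

**Proof of Theorem 3.2.**

*(A) Lower bound.* Start from a trap $f$ of depth $\delta>\Lambda$, and let $B=\{U\ge\min U+\delta\}$. Then $\mu_0(B)\le e^{-(\delta-o(1))/\varepsilon}$.

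The form $\mathcal Q(g_1,g_2)=\langle\mathcal C_\mu\mathcal S_\mu g_1,g_2\rangle$ is symmetric and nonnegative. Since $\xi_0$ is constant off $B$,

$$\mathcal Q(\xi_0,\xi_0)\le\lambda^{-1}\|\mathcal C_\mu\xi_0\|^2\le C\lambda^{-1}\mu(B)^2.$$

Put $y=\mathrm{KL}(\mu_t|\mu_0)+2\mu_0(B)$. The entropy inequality $\mu(g)\le\mathrm{KL}(\mu|\mu_0)+\log\mu_0(e^g)$, with $g=1_B$, gives $\mu(B)\le y$. Therefore

$$\dot y=-\frac1\varepsilon\mathcal Q(\xi,\xi-\xi_0)\le\frac1{4\varepsilon}\mathcal Q(\xi_0,\xi_0)\le\frac{C}{\varepsilon\lambda}y^2.$$

Thus $y\le2y(0)$ until time $c\varepsilon\lambda/y(0)\ge e^{(\delta-\Lambda-o(1))/\varepsilon}$. Throughout this time, a fixed neighborhood of the omitted minimizer has $\mu_t$-mass $o(1)$. Its $\pi_\varepsilon$-mass is bounded below, so $\mathrm{KL}(\mu_t|\pi_\varepsilon)\ge c$.

*(B) Upper bound.* Fix $\beta>(\Gamma(R)-\Lambda)_+$, and put $\delta=\beta+\Lambda$ and $T=e^{\beta/\varepsilon}$. Take any sequence $\varepsilon\to0$ and any admissible initial data. By (2.5), at some time $t\le T$,

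$$\operatorname{Var}\zeta+\lambda\|r\|^2\le\frac{\lambda R^2}{\varepsilon T}. \tag{6.1}$$

We work at that time. Then $r\to0$, $\operatorname{Var}\zeta\le e^{-(\delta-o(1))/\varepsilon}$, and $\operatorname{Var}\xi$ is exponentially small. Along a subsequence, $-\xi$ and $-\zeta$ converge uniformly modulo constants to some $f$ with $\|f\|\le R$. Put $U=V+f$ and $G=\{U<\min U+\delta\}$.

If $x$ minimizes $U$ and $f(x')\ne f(x)$, integration over small balls around $x$ and $x'$ gives

$$\operatorname{Var}\zeta\ge e^{-(U(x')-\min U+o(1))/\varepsilon}.$$

Hence $f$ is constant on $G$, and we may take it to be zero there. Since $\delta>\Gamma(R)$, the open set $G$ contains every global minimizer of $V$. Consequently $\min U=\min V$, the mass $\pi_\varepsilon(G^c)$ is exponentially small, and $\pi_\varepsilon\le e^{o(1)/\varepsilon}\mu$ on $G$.

Let $K=\mathrm{KL}(\mu|\pi_\varepsilon)$ and $A=\{|\log(\mu/\pi_\varepsilon)-K|>\varepsilon/2\}$. Chebyshev's inequality gives $\mu(A)\le4\varepsilon^{-4}\operatorname{Var}\xi$. Thus $\pi_\varepsilon(A)$ is exponentially small too. Finally,

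$$1\ge\mu(A^c)\ge e^{K-\varepsilon/2}\pi_\varepsilon(A^c),$$

so $K\le\varepsilon$ eventually along the subsequence. As the sequence was arbitrary, $T_\varepsilon(R)\le e^{\beta/\varepsilon}$ for all small $\varepsilon$. ∎

**Proof of Theorem 3.3.**

*Part 1.* Let $f$ be a trap of depth $\delta$, and let $x$ minimize $U$. Every path from $x$ to the omitted minimizer leaves $\{U<\min U+\delta\}$. At the first exit point, $f=f(x)$ and hence $V=V(x)+\delta$.

*Part 2.* A trap is nonconstant, and it is constant on a nonempty open set. Conversely, suppose that $f$ vanishes on an open ball $B$ with center $x_1$ and that, after a change of sign, $f(x_2)>0$. Choose a smooth $V\ge0$ whose only zeros are nondegenerate minima at $x_1,x_2$. After multiplying $V$ by a large constant, $V+f>0$ off $B$. Then $f$ is a trap.

*Part 3.* Let $x,x_i$ attain $\Gamma_W$, and let $0<\delta<\Gamma_W$. The component of $\{V<V(x)+\Gamma_W\}$ containing $x$ omits $x_i$. It therefore splits $\{V\le V(x)+\delta\}$ into disjoint compact sets $K_1\ni x$ and $K_2\ni x_i$. A finite combination of bump functions gives $f\ge0$ with $f=0$ on $K_1$ and $V+f\ge V(x)+\delta$ on $K_2$. This is a trap of depth $\delta$.

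*Part 4.* Assume $\Gamma_W>0$. With $x,x_i$ as above, put $v=\mathsf H(x,x_i)$. Let $G_1$ be the component of $\{V<v\}$ containing $x$, and let $G_2$ be the rest of that set. It suffices to find $f\in H^s$ with

$$f\ge0,\qquad f=0\text{ on }G_1,\qquad f\ge v-V\text{ on }G_2.$$

These constraints are pointwise and convex, so a partition of unity reduces the problem to a local one. Away from $\overline G_1\cap\overline G_2$, a constant works.

At a point of $\overline G_1\cap\overline G_2$, the set $\{V<v\}$ is locally disconnected. The point is therefore critical of index one. In Morse coordinates,

$$V=v-y_1^2+|y'|^2,\qquad G_1=\{y_1<-|y'|\},\qquad G_2=\{y_1>|y'|\}.$$

Take $f=|y|^2\chi(y/|y|)$, where $\chi\ge0$ is smooth, is zero in the directions of $G_1$, and is one in those of $G_2$. This function is homogeneous of degree two and smooth off the origin. It lies in $H^s_{\rm loc}$ for $s<2+d/2$.

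*Part 5.* Let the Fourier coefficients of $k$ be $e^{-\gamma|n|^2}$, and take $T=e^{\gamma N^2}$. By (6.1), $\operatorname{Var}\xi\le C/(\varepsilon T)$ at some time $t\le T$. Since $V-\xi$ is uniformly Lipschitz, $\mu\ge c$ on a cube $Q$ of side $\varepsilon$.

Let $p$ be the Fourier truncation of $\xi-\mu(\xi)$ to $|n|_\infty\le N$. The uniform truncation error is at most $Ce^{-\gamma N^2/4}$. Use trigonometric Lagrange interpolation on a grid of spacing $\varepsilon/(2N+1)$ in $Q$, and average over shifts of the grid. This gives

$$\|p\|_\infty\le\varepsilon^{-CN}\|p\|_{L^2(Q)}\qquad(1\le N\le1/\varepsilon).$$

Hence $\operatorname{osc}\xi\le\varepsilon^{-CN}e^{-\gamma N^2/4}\le\varepsilon^2$ for $N=\lceil C'\log(1/\varepsilon)\rceil$. Finally, $\mathrm{KL}(\mu|\pi_\varepsilon)\le\operatorname{osc}\xi/\varepsilon$. ∎

**Proof of Proposition 5.1.** Put $g=bV-u$. Then $\dot g=-\varepsilon g+\zeta$, so $\|g\|\le Cb$.

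Fix a large time $t_0$. On $[0,t_0]$ the density $\mu$ is bounded below. By (2.4), $\zeta\to0$ in $L^2/\mathbb R$, and by compactness also in $C^2/\mathbb R$. Thus $g\to0$ in $C^2/\mathbb R$ and $\mathcal E=\rho_t(V)+o(1)$. This proves the claims on $[0,t_0]$.

Below, constants do not depend on $t_0$, and $\delta(t_0)$ denotes a quantity that tends to zero as $t_0\to\infty$. Choose $\gamma\in(\frac1{2+\beta},\frac12)$ and put $N=\bigcup_iB(x_i,b^{-\gamma})$. For a small fixed $\eta$, consider $t\ge t_0$ for as long as

$$|g|_b\le\eta,\qquad \mu(N)\ge\tfrac12,\qquad hb\le\tau_0\le1. \tag{6.2}$$

*(A) The wells.* On the $i$-th ball of $N$, Taylor's formula gives

$$|g-g(x_1)|\le C|g|_b\,(1+b|x-x_i|^2)+Cb^{1-(2+\beta)\gamma}.$$

For small $\eta$, the quadratic term is at most $bV/2$. Since $\mu\propto e^g\rho$, we obtain

$$\|\mu(\cdot\,|N)-\rho\|_{L^1}\le C|g|_b+\delta(t_0),\qquad \mu\asymp b^{d/2}\ \text{ on each }B(x_i,b^{-1/2}).$$

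Rescale these smaller balls to unit size and use the equivalence of norms on quadratic polynomials. With (2.4), this gives $|\zeta|_b\le C(h+b^{-1-\beta/2})$.

The seminorm $|\cdot|_b$ is nonincreasing in $b$, and $b(s)\ge\frac12\min\{s,1/\varepsilon\}$. Therefore

$$|g_t|_{b(t)}\le o(1)+C\int_{t_0}^te^{-\varepsilon(t-s)}\big(h+b(s)^{-1-\beta/2}\big)\,\mathrm ds\le Chb+\delta(t_0)+o(1).$$

*(B) The mass outside the wells.* Let $Z_\varepsilon=\int e^{-V/\varepsilon}\asymp\varepsilon^{d/2}$. Choose the representative $\xi=V+\varepsilon\log(Z_\varepsilon\mu)$, or $\xi=V$ if $\varepsilon=0$. Then $\mathcal E=\mu(\xi)$.

Since $\varepsilon b\le1$, we have $\xi\le C/b$ on $B(x_1,b^{-1/2})$, a set of mass at least $c$. By (5.1),

$$\dot{\mathcal E}\le-c\,(\mathcal E-C/b)_+^2+C/b^2.$$

As $0\le\dot b\le1$, the function $K/b$ is a supersolution for large $K$. Thus $\mathcal E\le K/b$. The entropy inequality for the function $V/(2\varepsilon)$ gives $\mu(V)\le2\mathcal E+C\varepsilon\le C/b$. Hence $\mu(N^c)\le Cb^{2\gamma-1}\le\delta(t_0)$.

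For large $t_0$ and small $\tau_0$, steps (A) and (B) strictly improve the first two bounds in (6.2). These bounds therefore persist. Since $t_0$ can be arbitrarily large, the proposition follows. ∎

The remaining proofs take place in the setting of Section 5.2. Normalize $\min u=0$. If $\|u\|\le Ca$ with $1\le a\le\ell/h$, then $\mu\le C\sqrt a\,e^{-u}$. Consequently

$$\mu(u>5\ell)\le\lambda^4,\qquad \xi-\mu(\xi)=V-\mu(V)+O(h/\ell)\ \text{ on }\{u\le5\ell\},\qquad F_\varepsilon=\mu(V)+O(h/\ell). \tag{6.3}$$

We also need a Laplace expansion.

**Lemma 6.1 (One well).** *Let $a$ be large and $\|u\|\le Ca$. Suppose that $u''\ge ca$ on an interval $I$ and that $u'(z)=0$ at a point of $I$ at distance at least $c$ from its ends. Put $A=u''(z)$, $\nu=\mu(\cdot\,|I)$, and $[f]=a^{-1/2}|f'(z)|+a^{-1}\|f\|$. Then*

$$\nu(f)=f(z)+\frac{f''(z)}{2A}+O(a^{-1/4}[f]), \tag{6.4}$$

$$\operatorname{Cov}_\nu(f,g)=\frac{f'(z)g'(z)}A+\frac{f''(z)g''(z)}{2A^2}+O(a^{-1/4}[f][g]). \tag{6.5}$$

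*If moreover $\mu(I)\ge c$ and $c/h\le a\le\ell/h$, then along the flow*

$$\zeta'(z)=O(h^{3/4}),\qquad [\zeta]=O(1/a),\qquad \nu(\zeta)-\mu(\zeta)=O(\lambda),\qquad A\dot z=-V'(z)+O(h^{3/4}). \tag{6.6}$$

**Proof.** The variable $Y=\sqrt A\,(x-z)$ has density proportional to $\exp(-Y^2/2+O(a^{-1/4}|Y|^{5/2}))$, and this expression is bounded by $e^{-cY^2}$. Its moments are therefore Gaussian up to $O(a^{-1/4})$. Expand $f$ and $g$ to second order. The remainder for $f$ is $O(a^{-1/4}[f]|Y|^{5/2})$, and likewise for $g$. This gives (6.4) and (6.5).

Let $\chi$ be a cutoff supported in $I$ and equal to one within a fixed distance of $z$. Taking $g=\chi$ in (2.2) gives the third claim of (6.6). Next take $g=\chi\cdot(x-\bar x)$, with $\bar x$ chosen so that $\mu(g)=0$. Then $\operatorname{Cov}_\nu(\zeta,g)=O(\lambda)$, and (6.5) gives

$$|\zeta'(z)|\le C(\lambda a+a^{-3/4}).$$

This proves the first two claims. Differentiating $u'(z)=0$ in time gives $A\dot z=-r'(z)=-V'(z)+\zeta'(z)$. ∎

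**Proof of Proposition 5.2.** Take $\tau_0$ in Proposition 5.1 small.

*(A) The solution becomes a spline.* Let $w=u-Pu$ and $D=\operatorname{dist}(\cdot,\{x_1,x_2\})$, so that $V\asymp p_1+p_2\asymp D^2$. Fix $\tau'\in(0,\tau_0)$ and work on $[\tau'/h,\tau_0/h]$, where $b/t\to1$. Constants in this step may depend on $\tau'$.

Proposition 5.1, (5.1), and (6.3) give $\mu(V)\le Ch$ and $\int\mu(V^2)\,\mathrm dt\le Ch$. By Hölder's inequality, $\int\mu(D^{5/2})\,\mathrm dt\le Ch^{1/4}$. Since $w,w',w''$ vanish at both $x_i$,

$$|w|\le Ch^{-1}D^{5/2},\qquad |\dot w|\le CD^{5/2}.$$

Proposition 5.1 also gives $u''(x_i)\ge b/2$, $u'(x_i)=O(\sqrt b)$, and $u(x_1)-u(x_2)=O(1)$. Hence $Pu\ge cD^2/h-C$. On $\{u\le5\ell\}$, the function $w$ can therefore be positive only where $D^2\le Ch\ell$. Using (2.2) and (6.3),

$$\tfrac{\mathrm d}{\mathrm dt}\Big(\tfrac\lambda2\|w\|^2-\mu(w)\Big)=\operatorname{Cov}(\xi,w)-\mu(\dot w)\le Ch^{5/4}\ell^{9/4}+C\mu(D^{5/2}).$$

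The right-hand side has integral $o(1)$. Also $\mu(|w|)\le h^{1/8}$ outside a set of times of length $O(h^{-7/8})$. Since $w_0=0$ and $\|\dot w\|\le\|V\|$, it follows that

$$\limsup_{h\to0}\ \sup_{t\le\tau_0/h}h\|w_t\|\le\|V\|\tau'.$$

Letting $\tau'\downarrow0$, we obtain

$$hu=\alpha_1p_1+\alpha_2p_2+o(1)\ \text{ in }\mathcal H,\qquad \alpha_i:=hu''(x_i),\qquad \tau=ht\le\tau_0. \tag{6.7}$$

*(B) The approximate equations.* Suppose that $(\alpha_1,\alpha_2)$ lies in a compact subset of $(0,\infty)^2$ and that $hu$ is sufficiently close to $\alpha_1p_1+\alpha_2p_2$. Lemma 6.1 then applies with $a=1/h$ on fixed intervals $I_i$ around $x_i$. Denote the minimizers by $z_i$ and the conditioned measures by $\nu_i$. The mass outside $I_1\cup I_2$ is exponentially small.

Suppose also that $m_i:=\mu(I_i)\ge c$ and $|z_i-x_i|\le\sqrt h$. All these conditions hold on $[\tau',\tau_0]$ by (6.7) and Proposition 5.1, which gives $|z_i-x_i|\le(C\sqrt\tau+o(1))\sqrt h$. By (6.6), $|z_i-x_i|$ decreases whenever it exceeds $Ch^{3/4}$. Since $\tau'$ is arbitrary, $z_i-x_i=o(\sqrt h)$.

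Now (6.3), (6.4), and (6.6) give

$$\tfrac{\mathrm d}{\mathrm dt}\log\frac{m_2}{m_1}=\nu_1(r)-\nu_2(r)=h\Big(\frac1{2\alpha_1}-\frac M{2\alpha_2}+o(1)\Big). \tag{6.8}$$

They also give $r(x_1)-r(x_2)=o(1)$ and $r'(x_i)=o(1)$. Note that $r''(x_i)=\alpha_i'$, where the prime on $\alpha_i$ denotes $\mathrm d/\mathrm d\tau$.

Let $\|g\|\le C$ and $g(x_i)=g'(x_i)=0$ for $i=1,2$. Then $[g]$ and $\nu_i(g)$ are $O(h)$. Split the covariance in (2.2) over the two wells and use (6.5) and (6.6). This yields

$$\langle r,g\rangle=\sum_{i=1}^2\frac{m_i}{2\alpha_i^2}\big(V''(x_i)-\alpha_i'\big)g''(x_i)+o(1).$$

Taking $g=r-Pr$ shows that

$$r=\alpha_1'p_1+\alpha_2'p_2+o(1)\quad\text{in }\mathcal H. \tag{6.9}$$

Taking $g=p_i$ and using (5.2) gives the first two equations of (5.3) up to $o(1)$.

*(C) Passage to the limit.* By the Arzelà–Ascoli theorem, a subsequence converges on $(0,\tau_0]$ to a solution of (5.3). Its behavior at $0$ follows from Proposition 5.1. Solving for the derivatives gives

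$$\alpha_1'=\frac{3q_1+Mq_2+q_1q_2}{(3+q_1)(3+q_2)-1},\qquad \alpha_2'=\frac{q_1+3Mq_2+Mq_1q_2}{(3+q_1)(3+q_2)-1}. \tag{6.10}$$

Both are positive and bounded. The solution therefore extends to all $\tau>0$ with $\alpha_i,m_i>0$.

On any compact time interval, and as long as the conditions in (B) hold, Grönwall's inequality keeps $(\alpha_i,m_i)$ within $o(1)$ of this solution. Equation (6.9) preserves (6.7), and (6.6) preserves $z_i-x_i=o(\sqrt h)$. Hence the conditions in (B) never fail, and the convergence extends to the whole interval. ∎

**Proof of Lemma 5.3.** Put $y=\alpha_2/\alpha_1$ and $s=q_2/q_1=\theta/y^2$. By (5.3) and (6.10),

$$\frac{\alpha_2'}{\alpha_1'}=\frac{1+3Ms+Mq_2}{3+Ms+q_2}\ge\frac13,\qquad \frac{\mathrm dy}{\mathrm d\log\alpha_1}=\frac{\alpha_2'}{\alpha_1'}-y,\qquad (\log\theta)'=\frac{y-M}{2\alpha_2}.$$

If $\theta\le1$ and $y\ge1$, then $s\le1$ and

$$\frac{1+3Ms}{3+Ms}\le y_0:=\frac{1+3M}{3+M}\in(1,M).$$

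In that case $\alpha_2'<M\alpha_1'$. This applies near $\tau=0$, so initially $y<M$. While $y<M$, the ratio $\theta$ decreases and stays below one. At a first time with $y=M$, we would have $(M\alpha_1-\alpha_2)'>0$, which is impossible. Thus $1/3\le y<M$ and $\theta<1$ for all $\tau$.

For $\tau\ge1$, (6.10) now gives $\alpha_1'\asymp\alpha_1^{-2}$. Hence $\alpha_1\asymp\tau^{1/3}$ and $q_2\to0$. The equation for $y$ then gives $\limsup y\le y_0$. Consequently $(\log\theta)'\le-c\tau^{-1/3}$ for large $\tau$, which is the stated decay. Finally $s\to0$, so $\alpha_2'/\alpha_1'\to1/3$ and $y\to1/3$. ∎

**Proof of Proposition 5.4.** It suffices to argue along a subsequence given by Proposition 5.2.

Fix an interval $I=(-s_0,s_0)$ so small that $3\kappa s_0\le1/4$, $x_2\notin\overline I$, and $V''\ge1/2$ on $I$. Fix a smooth $0\le\chi\le1$ that vanishes near $0$ and equals one off $I$. Let $z$ be the minimizer of $u$ in $I$, and put

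$$n=\|u\|,\qquad m=\mu(\chi),\qquad \sigma=\mu(\chi V),\qquad \Omega^2=\lambda n^2+\log(ha).$$

Choose a large fixed $\tau_1$, and then let $h$ be small. Write $t_1=\tau_1/h$ and $\Omega_1=\Omega(t_1)$. By Proposition 5.2, Lemma 5.3, and (5.2), at time $t_1$ the number $\Omega_1$ is large, $n^2/a^2$ is close to $8\kappa/3$, and

$$m+\sigma/h\le Ce^{-c\Omega_1^2},\qquad z=o(\sqrt h).$$

We follow the flow for as long as

$$n^2\le3\kappa a^2,\qquad m\le\Omega^{-6},\qquad \sigma\le h\Omega^{-2},\qquad z^2\le h\Omega^{-2},\qquad \Omega_1/2\le\Omega\le\ell^{2/3}. \tag{6.11}$$

We will show that the first of these bounds to be attained is $\Omega\le\ell^{2/3}$. Constants below do not depend on $\tau_1$.

Under (6.11), we have $u''\ge a/2$ on $I$, $a\asymp\Omega/h$, and $hn=\Omega(1+O(\Omega^{-1}))$. All of Lemma 6.1 applies, with $A=a(1+O(h^{1/4}))$. Since $ah/\ell\le C\Omega^{-1/2}$, equations (6.3) and (6.4) give

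$$\mu(V),\ \nu(V),\ F_\varepsilon=\frac{1+O(\Omega^{-1/2})}{2a}. \tag{6.12}$$

*(A) Growth of $\Omega$.* We first show that $\mu(u^4)\le C$. Where $u\le2\log(1+aV)$, use $u^4\le CaV$ and (6.12). Elsewhere, $u^4\mu\le C\sqrt a/(1+aV)$, which has bounded integral. In particular $\nu(u)\le C$.

By (2.2),

$$\lambda n\dot n=\mu(I)\operatorname{Cov}_\nu(\zeta,u)+\int_{I^c}\big(\zeta-\mu(\zeta)\big)\big(u-\nu(u)\big)\,\mathrm d\mu.$$

By (2.4) and Hölder's inequality, the last term is $O(hm^{1/4})=O(\Omega^{-1/2}/a)$. By (6.5),

$$\operatorname{Cov}_\nu(\zeta,u)=\frac{\zeta''(z)}{2A}+O(a^{-5/4}),\qquad \zeta''(z)=1-\dot a+O(\varepsilon a+h^{1/4}).$$

Since $\dot a$ is bounded, the term $\dot a/a$ cancels in the derivative of $\Omega^2$, and

$$\tfrac{\mathrm d}{\mathrm dt}\Omega^2=\frac{1+O(\Omega^{-1/2})}a. \tag{6.13}$$

*(B) The ratio $n/a$ hardly increases.* This step adapts the normalized-margin argument of Lyu and Li (2020). From $2\Omega\dot\Omega\le(2\lambda n+1/a)\|r\|$ and (2.5),

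$$\dot F_\varepsilon\le-(1-C\Omega^{-1})\,\dot\Omega^2.$$

Equations (6.12) and (6.13) give $\Omega\dot\Omega=F_\varepsilon\,(1+O(\Omega^{-1/2}))$. Hence

$$\tfrac{\mathrm d}{\mathrm dt}\log(\Omega F_\varepsilon)\le C\Omega^{-3/2}\dot\Omega.$$

Since $\Omega F_\varepsilon=\frac{hn}{2a}(1+O(\Omega^{-1/2}))$, the ratio $n/a$ exceeds its value at $t_1$ by at most a factor $1+C\Omega_1^{-1/2}$. Thus the first bound in (6.11) stays strict.

*(C) The second well has excess energy.* We claim that, for $\varphi=\chi$ and for $\varphi=\chi\psi$,

$$\operatorname{Cov}(\xi,\varphi)\ge\frac{\mu(\varphi)}{20a}-C\lambda^4. \tag{6.14}$$

By (6.3) and (6.12), it suffices to prove $\mu(\varphi V)\ge\frac3{5a}\mu(\varphi)-C\lambda^4$.

Let $J=\{|x-x_2|\le a^{-2/5}\}$. On $\operatorname{supp}\varphi\setminus J$ we have $V\ge1/a$. If $u>5\ell$ throughout $J$, then $\mu(J)\le\lambda^4$ and the claim follows.

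Otherwise $u\le5\ell$ somewhere in $J$. Since $u\ge0$ and $|u''|\le n$, we have $(u')^2\le2nu$. Hence $u(x_2)$ and $u'(x_2)$ are $o(a)$. The same holds at $0$, because $u(z)\le\nu(u)\le C$. With $y=u''(x_2)/a$, formula (5.2) gives

$$3\kappa\ge\|Pu\|^2/a^2=\kappa(3-2y+3y^2)+o(1).$$

Thus $y\le2/3+o(1)$, and $u''\le0.7a$ on $J$.

We now use a localized Cramér–Rao bound. Let $e^{-v}$ be a probability density on $[-R,R]$ with $v''\le1$ and second moment $S\le1$. Let $\chi_0$ be piecewise linear, equal to one on $[-R/2,R/2]$ and zero at $\pm R$. Put $X^2=\int\chi_0^2(v')^2e^{-v}$. Two integrations by parts give

$$X^2\le1+\frac{4X}R,\qquad 1-\frac4{R^2}\le\int\chi_0e^{-v}=\int x(\chi_0v'-\chi_0')e^{-v}\le\sqrt S\Big(X+\frac2R\Big).$$

So $S\ge1-o(1)$ as $R\to\infty$.

Rescale $J$ by $\sqrt{0.7a}$ and apply this bound. The conditional mean of $V$ on $J$ is at least $(M-o(1))/(1.4a)>0.7/a$. Since $\varphi$ is constant on $J$ up to a factor $1+o(1)$, the claim follows.

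*(D) The remaining bounds in (6.11).* By (2.3) and (6.14), $\dot m\le-m/(20a)+C\lambda$. Using $\Omega^2$ as the time variable through (6.13), we obtain

$$m\le m(t_1)\,e^{-(\Omega^2-\Omega_1^2)/40}+Ch\Omega. \tag{6.15}$$

Similarly, (6.6) gives $|z|\le|z(t_1)|e^{-c(\Omega^2-\Omega_1^2)}+Ch^{3/4}$. Hence the bounds on $m$ and $z$ stay strict.

By (2.3), (6.3), and the Cauchy–Schwarz inequality,

$$\dot\sigma\le-\sigma^2/m+\sigma/a+C\lambda.$$

At $\sigma=h\Omega^{-2}$ this is at most $h^2(C-\Omega^2)$, whereas $\frac{\mathrm d}{\mathrm dt}(h\Omega^{-2})\ge-Ch^2$. So the bound on $\sigma$ is never attained.

By (6.13), the flow therefore reaches $\Omega=\ell^{2/3}$ at a time $t_*\le C\ell^2/h$. At that time $ha\to\infty$, $\varepsilon a\to0$, and $u'(0)^2\le Ca^2z^2=o(a)$.

*(E) Alignment with $\psi$.* Let $t_2$ be the time at which $\Omega=\ell^{3/5}$. By (6.15),

$$\mu_{t_2}(\psi)\le C(m+1/a)\le Ch\ell^{3/5}.$$

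On $[t_2,t_*]$, put $g=(1-\chi)\psi$. Equations (6.3)–(6.5) and (6.12) give

$$\operatorname{Cov}(\xi,g)=\mu(I)\Big(\operatorname{Cov}_\nu(\xi,g)+\big(\nu(\xi)-\mu(\xi)\big)\nu(g)\Big)=\frac{1+o(1)}{2a^2}.$$

Add (6.14), and use (2.3), (6.13), and $\sqrt{12}\,a\le n$. We find

$$\tfrac{\mathrm d}{\mathrm dt}\big(12\lambda a-\mu(\psi)\big)=\operatorname{Cov}(\xi,\psi)\ge\frac{1-o(1)}{2a^2}\ge(1-o(1))\sqrt{12}\,h\dot\Omega.$$

Integrate from $t_2$ to $t_*$. Since $\ell^{3/5}=o(\ell^{2/3})$, this gives $\sqrt{12}\,a\ge(1-o(1))n$ at $t_*$. Therefore $\|u-a\psi\|^2=n^2-12a^2=o(a^2)$. ∎

**Proof of Proposition 5.5.** Let $\psi_1$ represent the derivative at $0$, so that $\langle f,\psi_1\rangle=f'(0)$, and put $\beta_1=\|\psi_1\|^2$. Since $\psi'(0)=0$, the functions $\psi$ and $\psi_1$ are orthogonal. We decompose orthogonally

$$u=a\psi+\beta_1^{-1}v\,\psi_1+w,\qquad v=u'(0),\qquad w'(0)=w''(0)=0.$$

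We show that the conditions $\|w\|\le\eta a$, $v^2\le a$, and $ha\ge\omega$ persist. For large $\omega$ they imply $\|u-a\psi\|\le2\eta a$. By (5.4), formula (6.5) then holds for $\mu$ itself, because the mass outside the well is exponentially small in $a$. Moreover,

$$z=-v/a+O(a^{-3/4}),\qquad \xi'(z)=z+O(a^{-3/4}),\qquad A=a\,(1+O(a^{-1/4})).$$

Thus $\operatorname{Var}\xi\le C/a^2$. By (2.4) and (6.5), $\|r\|\le C/\omega$ and $[\zeta]\le C/a$. Put $\delta=\omega^{-1/4}$, so that $a^{-1/4}\le\delta$.

Testing (2.2) with $\dot w$ and with $\psi_1$ gives

$$\lambda\|\dot w\|\le Ca^{-9/4},\qquad \zeta'(z)=\beta_1^{-1}\lambda A\,\dot v+O(a^{-3/4}).$$

On the other hand, $\zeta'(z)=\xi'(z)-r'(z)=z-\dot v+O(\delta a^{-1/2})$. With $\vartheta=(1+\lambda A/\beta_1)^{-1}\in(0,1)$, we obtain

$$\dot v=\vartheta\,\big(z+O(\delta a^{-1/2})\big),\qquad \zeta'(z)=(1-\vartheta)z+O(\delta a^{-1/2}).$$

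In particular, $v\dot v<0$ when $v^2=a$, and $z\zeta'(z)\ge-C\delta/a$. Testing (2.2) with $\psi$ now gives

$$12\lambda\dot a\ge\frac{1-\varepsilon a-C\delta}{2a^2}\ge\frac\eta{4a^2}$$

for large $\omega$. Hence $a$ increases. After increasing $\omega$ again, $\|\dot w\|<\eta\dot a$. None of the three conditions can therefore fail. ∎

## 7 Discussion

Convergence as $\lambda\to0$ on bounded time intervals does not transfer the barrier independence of the Fisher-Rao flow to its kernel approximation. The ridge parameter must be compared with the temperature. From the uniform distribution, $\lambda\ll\varepsilon^2$ suffices, and the power two cannot be lowered in general. For arbitrary initial data in an RKHS ball, a kernel with $\Gamma(R)>0$ requires an exponentially small $\lambda$. Analytic kernels avoid the barrier because the force in one well determines the force in all the others. This relies on the force belonging to their RKHS.

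Our results concern exact regression in fixed dimension. The collapse theorem is proved for one kernel on the circle, where the positivity of $p_1,p_2$ and the sign in (5.2) are explicit. We have not proved it in higher dimension, and we leave open the window between $\varepsilon^2$ and $\varepsilon^2\log^4(1/\varepsilon)$.

## Appendix A. Other related works

Lu et al. (2023) and Lazić et al. (2026) approximate Fisher-Rao flows by mollifying the density in the energy or its derivative, rather than by regression. He et al. (2022, 2026) study the Wasserstein counterpart of (1.2). Their bounds in the true Fisher information use source conditions along the approximate trajectory. No such condition is assumed here beyond $\xi_0\in\mathcal H$.

Soletskyi et al. (2024) analyze mode collapse in Gaussian-mixture variational inference, partly by numerical and formal asymptotic arguments. They identify a vanishing-weight mechanism and an exponentially long transient. Fogliani et al. (2026) study annealing in that model, and Brandon et al. (2026) study collapse in generative models built from dynamical systems. In our setting the family is nonparametric, and the two-well reduction is derived from the flow.

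Slow escape for softmax policy gradient on finite spaces is due to Mei et al. (2020) and Li et al. (2021). Chen et al. (2026) prove global linear convergence beyond the tabular case at fixed entropy regularization. A distinction between analytic and finitely smooth kernels also appears in the no-empty-ball property of Vazquez and Bect (2010). To our knowledge, the exact exponent of Theorem 3.2 and the threshold of Theorems 4.1 and 4.2 are new.
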